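# Beyond Three-Way Double Robustness: Off-Policy Policy Gradients and the Dimension of the Action Space

Claude

*Autonomous unpublished manuscript*

## Abstract

The doubly robust off-policy policy gradient uses four critics: the value function, the density ratio, and their derivatives in the policy parameter. It is unbiased when one of three particular pairs of critics is exact. We ask whether the same four critics can deliver more, and show that the answer depends on the action space. For nondegenerate continuous-action policies, the derivative of the ratio determines the ratio itself, even when the behavior policy is unknown. From this fact we build a single estimator that is consistent under every set of exact critics under which any estimator is. We determine the minimax error, up to constants, in terms of the sample size, the four critic errors, and the dimension $m$ of the policy's score distribution. We also determine the cost of not knowing the critic errors. It is zero for $m>2$, the square root of a logarithm for $m=2$, and polynomial for $0<m<2$. For discrete actions and an unknown behavior policy, three-way double robustness cannot be extended.

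## 1. Introduction

An off-policy actor-critic algorithm estimates the gradient of the return from transitions that its policy did not generate. The classical estimator needs two accurate critics, one for the value function $Q$ and one for the density ratio $\rho$. Kallus and Uehara (2020), and Xu et al. (2021) for discounted problems, added critics for the derivatives $d^q=\nabla_wQ$ and $d^\rho=\nabla_w\rho$. In terms of the four critic errors, the resulting bias is at most of order
$$\epsilon_\rho\epsilon_{d_q}+\epsilon_{d_\rho}\epsilon_q+\epsilon_\rho\epsilon_q. \tag{1}$$
This is also the critic-dependent error floor of the DR-Off-PAC algorithm of Xu et al. It vanishes when one of the pairs $(\rho,d^\rho)$, $(Q,d^q)$, $(Q,\rho)$ is exact, a property called **three-way double robustness**.

That list has an asymmetry. The function $d^\rho$ identifies the gradient alone, because the gradient is the mean of $d^\rho$ times the reward. Yet the doubly robust estimator can be biased when $d^\rho$ is exact and the other critics are wrong. A learner who does not know which critics are accurate appears to have to choose between two guarantees.

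*The first question of this paper is whether one estimator can have both.*

Bound (1) also treats its four inputs as unrelated. The true functions are related by $d^\rho(s,a)=\rho(s,a)(\psi(s)+g(s,a))$, where the score $g$ is known and the unknown vector $\psi$ does not depend on the action. This restriction may carry information that (1) ignores.

*The second question is what accuracy four critics with given errors allow.*

### 1.1 Main Contributions

**A more robust estimator.** Each action gives a line through $-g(s,a)$ with direction $d^\rho(s,a)$, and all these lines meet at $\psi(s)$. Locating their intersection recovers $\rho$ from $d^\rho$. We combine the recovered ratio with the given ratio critic using the data. The resulting error bound is never worse in order than (1). For continuous actions it vanishes as soon as $d^\rho$, or $(Q,d^q)$, or $(Q,\rho)$ is exact (Theorem 1).

**Exact rates.** We prove matching lower bounds for all values of the four errors (Theorem 2). They show that (1) is minimax optimal when $\epsilon_{d_\rho}\ge\epsilon_\rho$, and can be polynomially suboptimal otherwise. An estimator that is minimax without knowing the errors exists exactly when the score dimension exceeds two. The improved bound carries over to the optimality gap of the actor (Theorem 3).

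### 1.2 Related Work

Huang and Jiang (2020) obtained doubly robust gradients by differentiating value estimators. Kallus and Uehara (2020) found the efficiency bound and proved three-way double robustness. They also listed the estimator that uses only $d^\rho$, which is related to Morimura et al. (2010). Xu et al. (2021) treated the discounted, behavior-agnostic setting adopted here. Ni et al. (2022) obtained optimal gradient estimates under closure assumptions on the value class. To our knowledge, neither a lower bound in the four critic errors nor an estimator that enlarges the three-way guarantee has been published.

We use the structure-agnostic framework of Balakrishnan et al. (2023). Jin and Syrgkanis (2025) showed that first-order debiasing is optimal in it for a broad class of functionals with two nuisances. In partially linear models, product rates can be beaten using non-Gaussian noise (Jin et al., 2025) or access to the learner's function class (Gu et al., 2026). Our improvement comes instead from a relation among the nuisances. Our lower bounds use random signs as in Robins et al. (2009), and hidden subsets of states as in Foster et al. (2022).

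Our combination step builds on fitted occupancy-ratio evaluation and its isotonic calibration variant (van der Laan and Kallus, 2026a,b). The fixed-point principle and the divergence contraction behind it come from that work. We need a different guarantee, namely an oracle inequality in all norms between $L^1$ and $L^2$ at once (Lemma 3).

## 2. Background and Problem Formulation

Consider an MDP with standard Borel state and action spaces, discount $\gamma\in(0,1)$, initial distribution $\mu_0$, and possibly random rewards in $[-1,1]$. The policy $\pi_w$, $w\in\mathbb R^p$, is known. It is differentiable in total variation, uniformly over states, with score $g(s,a)=\nabla_w\log\pi_w(a|s)$. We fix $w$ and usually omit it.

Let $Q$ be the action-value function, $\nu$ the normalized discounted visitation distribution, and $J=\mathbb E_\nu[r]$ the return. Write
$$\mathcal P\phi(s,a)=\mathbb E[\phi(s',a')\mid s,a],\qquad \mathcal L=I-\gamma\mathcal P,$$
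where $a'\sim\pi(\cdot|s')$. We use $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2(\nu)$ norm.

The learner receives $2n$ transitions $(s,a,r,s')$ with $(s,a)\sim D$, and $2n$ initial states $s_0\sim\mu_0$, all independent. Both $D$ and $\mu_0$ are unknown. After drawing actions from $\pi$, we write $Z=(s,a)$, $Z'=(s',a')$ and $Z^0=(s_0,a_0)$.

Let $\rho$ and $d^\rho$ be the densities of $\nu$ and $\nabla_w\nu$ with respect to $D$, and let $d^q=\nabla_wQ$. If $\psi(s)$ denotes the logarithmic derivative of the state marginal of $\nu$, then
$$d^\rho(s,a)=\rho(s,a)\big(\psi(s)+g(s,a)\big). \tag{2}$$

**Assumption 1.** For a known $C>1$, we have $1/C\le\rho\le C$, $|\psi|\le C$, and $\mathbb E_\pi[|g|^2\mid s]\le C^2$ for all $s$.

These bounds follow from Assumptions 1, 2 and 4 of Xu et al. (2021).

The critics are arbitrary measurable functions, independent of the sample, that satisfy
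$$\|\hat Q-Q\|\le\epsilon_q,\quad \|\hat\rho-\rho\|\le\epsilon_\rho,\quad \|\hat d^q-d^q\|\le\epsilon_{d_q},\quad \|\hat d^\rho-d^\rho\|\le\epsilon_{d_\rho}. \tag{3}$$
Here $\epsilon=(\epsilon_q,\epsilon_\rho,\epsilon_{d_q},\epsilon_{d_\rho})\in[0,1]^4$. Projection does not increase these errors, so we may assume that $|\hat Q|\le(1-\gamma)^{-1}$, $|\hat d^q|\le C(1-\gamma)^{-2}$ and $\hat\rho\in[1/C,C]$.

An estimator $\hat G$ is any possibly randomized function of the sample and the critics. Its risk is
$$\mathcal R_n(\hat G;\epsilon)=\sup\big(\mathbb E|\hat G-\nabla J|^2\big)^{1/2}.$$
The supremum is over all MDPs, distributions $D$ and critics that satisfy Assumption 1 and (3). We call a sequence of estimators *consistent at $\epsilon$* if this worst-case risk tends to zero.

## 3. The Triangulated Policy Gradient Estimator

### 3.1 Doubly Robust Policy Gradient

For a ratio estimate $u$, the estimator of Xu et al. (2021) is
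$$\begin{aligned}G_{\rm DR}(u)={}&(1-\gamma)(\hat Qg+\hat d^q)(Z^0)+\hat d^\rho(Z)\big(r+\gamma\hat Q(Z')-\hat Q(Z)\big)\\&+u(Z)\big(\gamma(\hat Qg+\hat d^q)(Z')-\hat d^q(Z)\big).\end{aligned}$$
They take $u=\hat\rho$. We keep the formula and construct a better $u$.

### 3.2 Reconstruction of the Density Ratio

**Step I: Triangulation.** At each state, fit $\hat d^\rho$ to the form (2):
$$\tilde\psi(s)\in\arg\min_{|\xi|\le C}\ \mathbb E_{a\sim\pi(\cdot|s)}\Big[\min_{t\in[1/C,C]}\big|\hat d^\rho(s,a)-t(\xi+g(s,a))\big|^2\Big].$$
Let $\tilde\rho(s,a)$ be an inner minimizer at $\xi=\tilde\psi(s)$. Continuity and compactness allow measurable choices. This step uses no data.

**Step II: Combination.** Let $f=\log(\tilde\rho/\hat\rho)$. On the first $n$ observations, define the empirical flow residual
$$\hat\Lambda(u,\phi)=\frac1n\sum_{i=1}^n\Big[u(Z_i)\big(\phi(Z_i)-\gamma\phi(Z_i')\big)-(1-\gamma)\phi(Z_i^0)\Big].$$
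Let $t_0<\dots<t_M$ be the distinct numbers among $0$, $\pm2\log C$, and the values of $f$ at these $3n$ points. Let $b_k$ be the continuous function with $b_k(0)=0$ that has slope one on $[t_{k-1},t_k]$ and slope zero elsewhere. For $\tau\in[0,1]^M$, put
$$c_\tau=\sum_k\tau_kb_k,\qquad u_\tau=\hat\rho\,e^{c_\tau(f)},\qquad F_k(\tau)=\hat\Lambda\big(u_\tau,b_k(f)\big).$$
Every $u_\tau$ lies pointwise between $\hat\rho$ and $\tilde\rho$. Choose a solution of
$$\hat\tau=\operatorname{Proj}_{[0,1]^M}\big(\hat\tau-F(\hat\tau)\big), \tag{4}$$
which exists by Brouwer's fixed-point theorem.

**Step III: Averaging.** Let $\hat G_{\rm tri}$ be the average of $G_{\rm DR}(u_{\hat\tau})$ over the remaining $n$ observations.

The estimator uses neither the critic errors nor the dimension $m$ introduced next.

## 4. Robustness and Optimality Analysis

### 4.1 Error Bound

Equation (2) says nothing about $\rho(s,a)$ when $g(s,a)=-\psi(s)$. The following condition limits how much probability the policy can put near such actions.

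**Assumption 2 (score dimension $m$).** For $m=0$ there is no condition. For $m>0$, every state $s$, point $\xi$, radius $\delta>0$ and line $\mathsf l\subset\mathbb R^p$ satisfy
$$\pi(|g-\xi|\le\delta\mid s)\le C\delta^m,\qquad \mathbb E_\pi[\operatorname{dist}(g,\mathsf l)\mid s]\ge1/C.$$

Finite action sets have $m=0$. A scalar Gaussian policy with learned mean and variance has $m=1$. A unit-covariance Gaussian policy on $\mathbb R^m$, $m\ge2$, has dimension $m$ if the $m$ singular values of the Jacobian of its mean are bounded above and away from zero.

To state the rate, write
$$x=\epsilon_\rho,\qquad y=\epsilon_{d_\rho},\qquad z=\max\{\epsilon_q,\epsilon_{d_q}\},\qquad \bar x=\min\{x,\,y^{m/(m+2)}\}.$$
Define $\mathcal E_m(\epsilon)=\epsilon_{d_\rho}\epsilon_q+\Psi_m$, where
$$\Psi_m=\begin{cases}xz,&m=0,\\ \min\{\bar xz,\ \bar x^{1-m/2}y^{m/2}\},&0<m<2,\\ \min\{\bar xz,\ y\sqrt{\log(e+\bar xz/y)}\},&m=2,\\ \min\{\bar xz,\ yz^{1-2/m}\},&m>2.\end{cases}$$
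For $m>0$ and $y=0$, we read $\Psi_m=0$. Note that $\mathcal E_m\le\mathcal E_0$, and that $\mathcal E_0$ equals (1) within a factor of two.

**Theorem 1.** *Under Assumptions 1 and 2, for all $n$ and all $\epsilon\in[0,1]^4$,*
$$\mathcal R_n(\hat G_{\rm tri};\epsilon)\le K\big(n^{-1/2}+\mathcal E_m(\epsilon)\big),$$
*where $K$ depends only on $\gamma$, $C$ and $m$.*

For example, suppose that $m=2$, the ratio critic has constant error, and the other three critics have error $n^{-1/3}$. Bound (1) gives $n^{-1/3}$, whereas Theorem 1 gives $n^{-1/2}$.

### 4.2 Minimax Optimality

The lower bounds hold already for policies that ignore the state.

**Assumption 3.** The state space is $\mathbb N$, the policy does not depend on the state, and $g$ is not almost surely zero. For some $g_0$ and $c_0>0$, we have $\pi(|g-g_0|\le\delta)\ge c_0\delta^m$ for all $\delta\in(0,1]$.

State-independent versions of the examples above satisfy this assumption. Let $\epsilon^\circ=(0,0,0,1)$ be the error profile in which only $d^\rho$ may be wrong.

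**Theorem 2.** *Under Assumptions 1–3, there are $C_0,c>0$, depending only on $\gamma$ and the policy, such that the following hold for $C\ge C_0$, all $n$, and all $\epsilon\in[0,1]^4$.*

*(a) The minimax risk satisfies*
$$\inf_{\hat G}\mathcal R_n(\hat G;\epsilon)\asymp n^{-1/2}+\min\{\epsilon_{d_\rho},\,\mathcal E_m(\epsilon)\},$$
*with constants independent of $n$ and $\epsilon$.*

*(b) Every estimator satisfies*
$$\mathcal R_n(\hat G;\epsilon)+\mathcal R_n(\hat G;\epsilon^\circ)\ge c\,\mathcal E_m(\epsilon).$$

Part (a) lets the estimator depend on $\epsilon$. Part (b) concerns learners who do not know it. Any estimator that is consistent when $Q$, $\rho$ and $d^q$ are exact has limiting risk at least $c\,\mathcal E_m(\epsilon)$. Among such estimators, $\hat G_{\rm tri}$ is therefore optimal at every $\epsilon$ simultaneously.

The table shows the limiting risks at $\epsilon=(1,1,1,y)$.

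| Score dimension | Bound (1) | Errors known | Errors unknown |
|---|---|---|---|
| $m=0$ | $1$ | $y$ | $1$ |
| $0<m<2$ | $1$ | $y$ | $y^{2m/(m+2)}$ |
| $m=2$ | $1$ | $y$ | $y\sqrt{\log(e/y)}$ |
| $m>2$ | $1$ | $y$ | $y$ |

For $m>2$ we always have $\mathcal E_m\le2\epsilon_{d_\rho}$. Hence one estimator can be minimax at all error profiles if and only if $m>2$. The threshold arises because recovering $\rho$ divides by $|\psi+g|$, and $|\xi|^{-2}$ is locally integrable exactly above dimension two.

A *pattern* is a profile $\epsilon\in\{0,1\}^4$, that is, a choice of which critics are exact.

**Corollary 1.** *In the setting of Theorem 2, exactly eleven of the sixteen patterns admit a consistent estimator: those in which $d^\rho$, or $(Q,d^q)$, or $(Q,\rho)$ is exact.*

*If $m>0$, then $\hat G_{\rm tri}$ is consistent on all eleven. If $m=0$, there are exactly two maximal sets of patterns that one estimator can cover: the eight given by three-way double robustness, and the eight in which $d^\rho$ is exact.*

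The obstruction for discrete actions comes from the unknown behavior policy. Knowing that policy has the same effect as taking $m=\infty$.

**Proposition 1.** *Suppose Assumption 1 holds, the conditional law $D(\cdot|s)$ is known, and $\mathbb E_\pi[|g|^2\mid s]\ge1/C$. Then one estimator has risk of order at most*
$$n^{-1/2}+\epsilon_{d_\rho}\epsilon_q+\min\{\epsilon_\rho,\epsilon_{d_\rho}\}\,\epsilon_{d_q}$$
*for all $\epsilon$. This rate is minimax for every state-independent policy on $\mathbb N$ with nonzero score, once $C$ is large enough.*

### 4.3 Convergence of the Actor

Consider the update $w_{t+1}=w_t+\hat G_{\rm tri}(w_t)/L_J$, with $2n$ fresh observations at each step. The critics at step $t$ may depend on the past, and $\epsilon_t\in[0,1]^4$ denotes their errors.

**Theorem 3.** *Suppose $\nabla J$ is $L_J$-Lipschitz and Assumptions 1 and 2 hold at every iterate. Let $\hat T$ be uniform on $\{0,\dots,T-1\}$. Then*
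$$\mathbb E|\nabla J(w_{\hat T})|\le\Upsilon:=2\sqrt{L_J/T}+Kn^{-1/2}+K\big(\mathbb E\,\mathcal E_m(\epsilon_{\hat T})^2\big)^{1/2}.$$
*Suppose also that, at every iterate, $|g|\le C$, the Fisher matrix $\mathsf F=\mathbb E_\nu[gg^\top]$ satisfies $\mathsf F\succeq\lambda_FI$, and $g^\top\mathsf F^{-1}\nabla J$ is within $\epsilon_{compat}$ of the advantage function in $L^2(\nu_{\pi^*})$. Then*
$$J(\pi^*)-\mathbb EJ(w_{\hat T})\le\epsilon_{compat}+C\Upsilon/\lambda_F.$$

Thus $\mathcal E_m$ replaces (1) in the optimality gap. The two-sided ratio bound along a whole path of policies is most natural for compact action sets.

## 5. Conclusion

Three-way double robustness is maximal for discrete actions with an unknown behavior policy. With continuous actions, the same four critics support every guarantee that is individually possible, and the optimal rates depend on the score dimension.

The results are statistical. We do not bound the cost of Steps I and II, analyze critic training, or optimize the dependence on $\gamma$ and $C$. The lower bounds use that $\mu_0$ is only sampled. Atomless scores supported on a line, such as that of a scalar Gaussian with fixed variance, are covered only by the $m=0$ upper bound when the behavior policy is unknown.

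# Supplementary Materials

## A. Supporting Lemmas for Theorem 1

In Appendices A and B, $\lesssim$ hides constants depending only on $\gamma,C,m$. The flow equation for $\nu$ gives $\gamma\nu\mathcal P\le\nu$. By Jensen's inequality,
$$\gamma\|\mathcal P\phi\|^2\le\gamma\,\mathbb E_\nu\mathcal P(|\phi|^2)\le\|\phi\|^2,\qquad\text{and so}\qquad\|\mathcal L\phi\|\le2\|\phi\|. \tag{5}$$
For bounded $\phi$, the flow equation and its derivative read
$$\mathbb E_D[\rho\,\mathcal L\phi]=(1-\gamma)\mathbb E\phi(Z^0), \tag{6}$$
$$\mathbb E_D[d^\rho\mathcal L\phi]-\gamma\mathbb E_D[\rho\,\mathcal P(\phi g)]=(1-\gamma)\mathbb E(\phi g)(Z^0). \tag{7}$$
We measure ratio errors by the seminorm
$$N_z(h)=\sup\{\mathbb E_\nu|h\zeta|:\ |\zeta|\le1,\ \|\zeta\|\le z\}.$$
It is monotone in $|h|$ and satisfies $N_z(h)\le z\|h\|$. Finally, let $\ell=|\psi+g|$.

The first lemma rederives the bias identity of Xu et al. (2021) and bounds it in this seminorm.

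**Lemma 1.** *For every fixed bounded $u$,* $\ |\mathbb EG_{\rm DR}(u)-\nabla J|\lesssim y\epsilon_q+N_z(u-\rho)$.

*Proof.* Put $\varepsilon_q=\hat Q-Q$, $\varepsilon_{d}=\hat d^q-d^q$, and $W=\mathcal L\varepsilon_d-\gamma\mathcal P(\varepsilon_qg)$. We have
$$\mathcal LQ=\mathbb E[r\mid Z],\qquad \mathcal Ld^q=\gamma\mathcal P(Qg),\qquad \nabla J=(1-\gamma)\mathbb E(Qg+d^q)(Z^0).$$
Therefore
$$\mathbb EG_{\rm DR}(u)-\nabla J=(1-\gamma)\mathbb E(\varepsilon_qg+\varepsilon_d)(Z^0)-\mathbb E_D[\hat d^\rho\mathcal L\varepsilon_q]-\mathbb E_D[uW].$$
By (6) and (7), the first term equals $\mathbb E_D[d^\rho\mathcal L\varepsilon_q]+\mathbb E_D[\rho W]$. The bias is thus
$$-\mathbb E_D[(\hat d^\rho-d^\rho)\mathcal L\varepsilon_q]-\mathbb E_D[(u-\rho)W].$$
Since $D\le C\nu$, the first term has norm at most $2Cy\epsilon_q$. Cauchy–Schwarz gives $|\mathcal P(\varepsilon_qg)|^2\le C^2\mathcal P(\varepsilon_q^2)$. Hence $|W|\lesssim1$ and, by (5), $\|W\|\lesssim z$. The second term is therefore $\lesssim N_z(u-\rho)$. ∎

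**Lemma 2 (triangulation).** *If $m>0$, then $\|(\tilde\rho-\rho)\ell\|\lesssim y$.*

*Proof.* Fix a state, and let $\|\cdot\|_s$ be the norm of $L^2(\pi(\cdot|s))$. Put $\xi=\tilde\psi-\psi$ and
$$\varepsilon=\tilde\rho(\tilde\psi+g)-d^\rho=(\tilde\rho-\rho)(\psi+g)+\tilde\rho\,\xi. \tag{8}$$
The true pair $(\psi,\rho)$ is feasible in Step I, so $\|\varepsilon\|_s\le2\|\hat d^\rho-d^\rho\|_s$.

Take the exterior product of (8) with $\psi+g$. This gives $\tilde\rho\,|\xi\wedge(\psi+g)|\le|\varepsilon|\ell$. If $\xi\ne0$, then
$$|\xi\wedge(\psi+g)|=|\xi|\operatorname{dist}(g,-\psi+\mathbb R\xi).$$
Averaging over actions and using Assumption 2, we get
$$|\xi|/C^2\le\|\varepsilon\|_s\|\ell\|_s\le2C\|\varepsilon\|_s.$$
Substitution in (8) yields $\|(\tilde\rho-\rho)\ell\|_s\le(1+2C^4)\|\varepsilon\|_s$. Square this and integrate over states. ∎

Let $[t]_\theta$ denote the projection of $t$ onto $[-\theta,\theta]$. Define $v_\theta=\hat\rho\,e^{[f]_\theta}$ for $\theta\in[0,\infty]$, so that $v_0=\hat\rho$ and $v_\infty=\tilde\rho$.

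**Lemma 3 (combination).** *There is a random variable $\Xi_n$ with $\mathbb E\Xi_n^2\lesssim1/n$ such that, simultaneously for all $z\ge0$ and all $\theta$,*
$$N_z(u_{\hat\tau}-\rho)\lesssim N_z(v_\theta-\rho)+\Xi_n.$$

*Proof.* The case $z=0$ is trivial. Write $u=u_{\hat\tau}$, $v=v_\theta$ and $h=u/v-1$. For $\kappa>0$, let $\phi=[h/\kappa]_1$. Then $\phi=\varphi(f)$, where
$$\varphi(t)=\big[(e^{c_{\hat\tau}(t)-[t]_\theta}-1)/\kappa\big]_1.$$

*Empirical residual.* Since $\varphi(0)=0$, the function $\varphi$ agrees at all knots with $\sum_k\sigma_kb_k$, where $\sigma_k$ is its secant slope on $[t_{k-1},t_k]$. The secant slopes of $[t]_\theta$ lie in $[0,1]$. So $\sigma_k>0$ implies $\hat\tau_k>0$, and then $F_k(\hat\tau)\le0$ by (4). Likewise, $\sigma_k<0$ implies $\hat\tau_k<1$, and then $F_k(\hat\tau)\ge0$. Therefore
$$\hat\Lambda(u,\phi)=\sum_k\sigma_kF_k(\hat\tau)\le0.$$

*Population residual.* Let $\Xi_n$ be the supremum of the absolute differences between sample and population means over the functions
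$$\hat\rho(Z)\mathbf 1\{f(Z)\ge t\},\qquad \hat\rho(Z)\mathbf 1\{f(Z)\ge t,\ f(Z')\ge t'\},\qquad \mathbf 1\{f(Z^0)\ge t\}.$$
These form VC-subgraph classes of bounded index with envelope $C$. For such classes the squared supremum has mean $O(C^2/n)$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1).

The function $\varphi$ is continuous, bounded by one, and monotone on each of at most three intervals. So $\varphi(f)$ is an integral of the indicators $\mathbf 1\{f\ge t\}$ against a signed measure of total variation at most $7$. The same holds for $e^{c_{\hat\tau}(f)}$ with total variation at most $C^2$. Hence $\hat\Lambda(u,\phi)$ is within $O(\Xi_n)$ of its population value. By (6),
$$\mathbb E_D[(u-\rho)\mathcal L\phi]\lesssim\Xi_n. \tag{9}$$

*Coercivity.* Define the Huber function
$$H=\max_{|t|\le1}(th-\kappa t^2/2)=h\phi-\kappa\phi^2/2.$$
Then $H\ge\kappa\phi^2/2$ and $h\,\mathcal P\phi\le H+\kappa(\mathcal P\phi)^2/2$. With (5), this gives
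$$\mathbb E_\nu[h\,\mathcal L\phi]\ge(1-\gamma)\mathbb E_\nu H.$$
Now substitute $u-\rho=\rho h+(v-\rho)u/v$ in (9). If $\|\phi\|\le z$, then $\mathcal L\phi/2$ is admissible in the definition of $N_z$, and so
$$\mathbb E_\nu H\lesssim\Xi_n+N_z(v-\rho). \tag{10}$$

*Choice of $\kappa$.* The definition of $H$ gives $N_z(h)\le\mathbb E_\nu H+\kappa z^2/2$. The norm $\|\phi\|$ is continuous in $\kappa$ and tends to zero as $\kappa\to\infty$. If it equals $z$ for some $\kappa$, then $N_z(h)\le2\mathbb E_\nu H$ at that $\kappa$. Otherwise (10) holds for every $\kappa$, and we let $\kappa\to0$. In both cases $N_z(h)\lesssim\Xi_n+N_z(v-\rho)$. The claim follows from $|u-\rho|\le C|h|+|v-\rho|$. ∎

**Lemma 4.** $\inf_\theta N_z(v_\theta-\rho)\lesssim\Psi_m$.

*Proof.* Taking $\theta=0$ gives the bound $xz$, which settles $m=0$. Let $m>0$. If $xyz=0$, one of $\theta\in\{0,\infty\}$ gives zero, so assume $xyz>0$.

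Put $e_1=\log(\hat\rho/\rho)$ and $e_2=\log(\tilde\rho/\rho)$. On $[1/C,C]$, differences are comparable to differences of logarithms. By Lemma 2 and Assumption 2,
$$\|e_1\|\lesssim x,\qquad|e_2|\lesssim1,\qquad\|e_2\ell\|\lesssim y,\qquad\nu(\ell\le\delta)\le C\delta^m. \tag{11}$$
Thus $\|e_2\|^2\lesssim\delta^m+y^2/\delta^2$. Choosing $\delta=y^{2/(m+2)}$ gives $\|e_2\|\lesssim y^{m/(m+2)}$. So the better of $\theta=0$ and $\theta=\infty$ gives the bound $\bar xz$.

It remains to obtain the second entry of each minimum. Let $|\zeta|\le1$ and $\|\zeta\|\le z$. The moments of $1/\ell$ below follow by integrating the last bound in (11).

*Case $m>2$.* With $\delta=z^{2/m}$,
$$\|\zeta/\ell\|^2\le\mathbb E_\nu[\ell^{-2};\ell\le\delta]+z^2/\delta^2\lesssim z^{2-4/m}.$$
Hence $\mathbb E_\nu|e_2\zeta|\lesssim yz^{1-2/m}$, and $\theta=\infty$ suffices.

*Case $0<m\le2$.* The number $\log(v_\theta/\rho)$ is the projection of $e_2$ onto $[e_1-\theta,e_1+\theta]$. Comparing it with the projection of $0$ gives
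$$|\log(v_\theta/\rho)|\le\min\{|e_2|,2\theta\}+(|e_1|-\theta)_+\le\min\{|e_2|,2\theta\}+\frac{e_1^2}{4\theta}.$$
Let $\delta=y/\bar x$. If $\bar x=x$, take $\theta=x\delta^{-m/2}$. Otherwise take $\theta=\infty$, and note that then $\delta^{m/2}=\bar x$. Splitting at $\ell=\delta$, in both cases we get
$$\mathbb E_\nu|(v_\theta-\rho)\zeta|\lesssim\bar x\delta^{m/2}+y\,\big\|\zeta\ell^{-1}\mathbf 1\{\ell>\delta\}\big\|.$$

For $m<2$, the squared norm is $\lesssim\delta^{m-2}$. Both terms are then $\lesssim\bar x^{1-m/2}y^{m/2}$.

For $m=2$, the first term equals $y$. The squared norm is at most
$$1+\mathbb E_\nu[\ell^{-2};\delta<\ell\le z]\lesssim\log(e+z/\delta)=\log(e+\bar xz/y).\qquad∎$$

## B. Proof of Theorem 1

Condition on the first batch. Assumption 1, (3) and (5) give $\mathbb E|G_{\rm DR}(u_{\hat\tau})|^2\lesssim1$. The second-batch average therefore has conditional variance $\lesssim1/n$. By Lemmas 1, 3 and 4, its conditional bias is $\lesssim y\epsilon_q+\Psi_m+\Xi_n$. Taking second moments completes the proof. ∎

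## C. Proof of Theorem 2

Since $\nabla J=\mathbb E_D[d^\rho r]$, the sample mean of $\hat d^\rho r$ has risk $\lesssim n^{-1/2}+y$. Together with Theorem 1, this proves the upper bound in (a).

For the lower bounds, constants depend only on $\gamma$ and the policy. We write $\mathbb E_\pi$ and $\|\cdot\|_\pi$ for expectations and norms over actions, and $w'$ for a parameter near $w$. Unless stated otherwise, rewards are zero and transitions lead to an absorbing sink $\bot$.

The vectors $\mathbb E_\pi[\chi g]$, for bounded mean-zero $\chi$, form a linear space. If $\xi$ is orthogonal to that space, the centered sign of $\xi^\top g$ shows that $\xi^\top g=0$ almost surely. So the space contains the support of $g$, and in particular $g_0$. We can therefore fix mean-zero functions $\chi,\chi_0$ bounded by one, and an integer $k\ge1$, such that
$$\mathbf e:=\mathbb E_\pi[\chi g]\ne0,\qquad k\,\mathbb E_\pi[\chi_0g]=-g_0.$$
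The function $\bar\chi(w')=\mathbb E_{\pi_{w'}}\chi$ vanishes at $w$ and has gradient $\mathbf e$ there.

### C.1 A Testing Lemma

Our constructions have a null instance with gradient zero. Their alternatives are indexed by one or two sign vectors in $\{\pm1\}^N$, each summing to zero. Every sign is attached to one state. All instances share the same critics. We regard the data as $4n$ independent draws, namely $2n$ transitions and $2n$ initial states.

**Lemma 5.** *Suppose that, for every even $N$:*

1. *Every alternative has the same gradient $\Gamma$, independent of $N$.*
2. *The critic errors are at most $\epsilon'$ in the null and at most $\epsilon$ in every alternative.*
3. *The likelihood ratio of each draw is at most $2$ and depends only on the signs of the states in that draw. It has mean one when those signs are independent and uniform.*
4. *Under the null, any given state with a sign occurs in a draw with probability $O(1/N)$.*

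*Then $\mathcal R_n(\hat G;\epsilon')+\mathcal R_n(\hat G;\epsilon)\ge|\Gamma|$ for every estimator.*

*Proof.* Let $P_0$ be the null law of the data, and $\bar P$ the uniform mixture of the alternatives. With $P_0$-probability $1-O(n^2/N)$, no state with a sign occurs in two draws. On that event, the full likelihood ratio would have mean one under independent signs.

That ratio is bounded by $2^{4n}$ and involves at most $8n$ signs. Their joint law tends to the independent uniform law as $N\to\infty$, uniformly over their positions. Hence $\int\min(dP_0,d\bar P)\to1$. Finally,
$$\mathbb E_{P_0}|\hat G|+\mathbb E_{\bar P}|\hat G-\Gamma|\ge|\Gamma|\int\min(dP_0,d\bar P).\qquad∎$$

### C.2 The Terms $n^{-1/2}$ and $\epsilon_{d_\rho}\epsilon_q$

Take two states $O_\pm$ with rewards $\pm\chi(a)$. Let $\mu_0(O_\pm)=(1\pm t)/2$ and $D=\nu$. The four nuisance functions do not depend on $t$, whereas $\nabla J=(1-\gamma)t\mathbf e$. The sample laws at $t=1/(4\sqrt n)$ and $t=0$ have Kullback–Leibler divergence at most $4nt^2=1/4$. Pinsker's inequality and the last display of Lemma 5 give risk $\gtrsim n^{-1/2}$, even with exact critics.

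Next, start from a single state $I$. It moves to $T_l$, $l\le N$, with probability $(1+\alpha\lambda_l\chi(a))/N$. The reward at $T_l$ is a sign with mean $\beta\lambda_l$. The null has $\alpha=\beta=0$. Let $D$ be the null visitation distribution, and let the critics be the null nuisance functions.

In an alternative, $Q(T_l,a)=\beta\lambda_l$ and $Q(I,a)=\gamma\alpha\beta\chi(a)$ for every $w'$, so $d^q=0$ is exact. Also $\rho=1$ is exact, and $d^\rho$ changes only at $T_l$, by $\alpha\lambda_l\mathbf e$. The gradient is $(1-\gamma)\gamma\alpha\beta\mathbf e$. The nontrivial likelihood ratios are $1+\alpha\lambda_l\chi(a)$ and $1+\beta\lambda_lr$. Take $\alpha=cy$ and $\beta=\epsilon_q$ with $c$ small. Lemma 5 gives $\mathcal R_n(\hat G;\epsilon)\gtrsim y\epsilon_q$.

### C.3 Hiding a Ratio Error from Its Derivative

Let $\ell_0(a)=|g(a)-g_0|$. Call $(B,\eta,\beta)$ *admissible* if $B\subseteq\{\ell_0\le1\}$ has probability $b=\pi(B)>0$, the function $\eta$ satisfies $0\le\eta\le\frac12\mathbf 1_B$, and $\beta\in[0,1]$.

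**Lemma 6.** *Every admissible triple gives two families of instances that satisfy Assumption 1 with a constant $C_0$, and conditions 1, 3 and 4 of Lemma 5, with $|\Gamma|\asymp\beta\mathbb E_\pi\eta$.*

*In the null, only $\hat d^\rho$ is inexact, with error $\lesssim\beta\mathbb E_\pi\eta$. In the alternatives,*
$$\|\hat\rho-\rho\|\lesssim\|\eta\|_\pi,\qquad\|\hat d^\rho-d^\rho\|\lesssim\|\eta\ell_0\|_\pi.$$
*In the first family, $\hat Q$ is exact and $\hat d^q$ has error $\lesssim\beta\sqrt b$. In the second, $\hat d^q$ is exact and $\hat Q$ has error $\lesssim\beta\sqrt b$.*

*Proof.* **Null instance.** The states are $I_1,\dots,I_k$, $S_1,\dots,S_N$, $T_1,\dots,T_N$, $O_\pm$ and $\bot$.

- The initial distribution gives mass $1/4$ to each of $I_1,O_+,O_-$, mass $b/(4N)$ to each $T_l$, and the rest to $\bot$.
- From $I_i$, the process advances with probability $(1+\chi_0(a))/2$. It advances to $I_{i+1}$ if $i<k$, and to a uniform $S_j$ if $i=k$.
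- From $(S_j,a)$ with $a\in B$, it moves to each $O_\pm$ with probability $1/4$, and to each $T_l$ with probability $1/(2N)$.
- The reward is $\pm\chi(a)$ at $O_\pm$, and a fair sign at $T_l$.

Let $D$ be the visitation distribution of this instance. Its gradient is zero.

Each $I_i$ adds $-g_0/k$ to the logarithmic derivative of the visitation probability, so $\psi(S_j)=-g_0$. The total mass of the states $S_j$ is $\sigma=(1-\gamma)(\gamma/2)^k/4$.

**First family.** For a sign vector $\lambda$, multiply $D$ at $(S_j,a)$ by $1+\lambda_j\eta(a)$. This preserves total mass. Put
$$t_j(a)=\frac{\lambda_j\mathbf 1_B(a)}{2(1+\lambda_j\eta(a))}\in[-1,1],\qquad\bar t=\frac1N\sum_jt_j=-\frac{\eta}{2(1-\eta^2)}.$$
Let $\Delta=-\mathbb E_\pi\bar t$, so that $\Delta\asymp\mathbb E_\pi\eta$ and $\Delta\le b/3$. For $a\in B$, change the probability of moving from $(S_j,a)$ to $O_\pm$ to $(1\pm\beta t_j(a))/4$.

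**Second family.** Make the same changes, and use a second sign vector $\lambda'$ for three more:

- For $a\in B$, move from $(S_j,a)$ to $T_l$ with probability $(1-\lambda'_lt_j(a))/(2N)$.
- Give the sign-valued reward at $T_l$ mean $\beta\lambda'_l\chi(a)$.
- Set $\mu_0(T_l)=\dfrac b{4N}-\lambda_l'\dfrac{\gamma\sigma\Delta}{2N(1-\gamma)}$, which is positive.

**Likelihood ratios.** Note that $(1+\lambda_j\eta)t_j=\lambda_j/2$ on $B$. A transition from $S_j$ to $O_\pm$ therefore has likelihood ratio $1+\lambda_j\eta\pm\beta\lambda_j/2$. A transition from $S_j$ to $T_l$ has ratio $1+\lambda_j\eta$ in the first family, and $1+\lambda_j\eta-\lambda_j\lambda_l'/2$ in the second.

In the second family, a reward at $T_l$ or an initial state $T_l$ has ratio $1+\lambda_l'q$, where $|q|\le1$ and $q$ does not depend on the signs. All other ratios equal one. Conditions 3 and 4 follow.

**Values.** At parameter $w'$, the state values of $O_\pm$ are $\pm\bar\chi(w')$. In the first family,
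$$Q_{w'}(S_j,a)=\gamma\beta t_j(a)\bar\chi(w')/2.$$
This vanishes at $w$, so $Q$ agrees with the null everywhere. Its derivative is $\gamma\beta t_j\mathbf e/2$ at $S_j$ and $O(\beta\Delta)$ at the states $I_i$. So $d^q$ changes by $O(\beta\sqrt b)$ in norm.

In the second family, $T_l$ has state value $\beta\lambda_l'\bar\chi(w')$. These states contribute $-\gamma\beta t_j(a)\bar\chi(w')/2$ to $Q_{w'}(S_j,a)$, which cancels the previous display for every $w'$. Hence $d^q=0$, as in the null. The function $Q$ changes only on the states $T_l$, by at most $\beta$, and those states have total mass at most $b$.

**Visitation distributions.** For a bounded function $h$ of the action, let
$$\mathcal F_{w'}(h)=\gamma\sum_j\nu_{w'}(S_j)\,\mathbb E_{\pi_{w'}}h.$$
At $w$, its value is $\gamma\sigma\mathbb E_\pi h$ and its gradient is $\gamma\sigma\mathbb E_\pi[h(g-g_0)]$. We have
$$\nu_{w'}(O_\pm)=\frac{1-\gamma}4+\frac14\mathcal F_{w'}(\mathbf 1_B\pm\beta\bar t),$$
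$$\nu_{w'}(T_l)=(1-\gamma)\mu_0(T_l)+\frac1{2N}\mathcal F_{w'}(\mathbf 1_B-\lambda_l'\bar t),$$
where the $\lambda_l'$ term is absent in the first family. We compare each group of states with the null.

- At $S_j$, $\rho=(1+\lambda_j\eta)^{-1}$ and $d^\rho=\rho(g-g_0)$. The changes have norms $O(\|\eta\|_\pi)$ and $O(\|\eta\ell_0\|_\pi)$.
- At $T_l$, the change in $\mu_0$ keeps $\nu(T_l)$ fixed, so $\rho=1$. Since $\nu(T_l)\asymp b/N$, the vector $\psi(T_l)$ changes by $O(\mathbb E_\pi[\eta\ell_0]/b)$. By Cauchy–Schwarz, this contributes $O(\|\eta\ell_0\|_\pi)$ in norm.
- At $O_\pm$, both $\rho$ and $d^\rho$ change by $O(\beta\mathbb E_\pi\eta)$ in norm, because $\mathbb E_\pi[\eta\ell_0]\lesssim\mathbb E_\pi\eta$. These changes do not depend on the signs.
- At the states $I_i$ nothing changes. The same holds at $\bot$, because the total mass of the other states is unchanged for every $w'$.

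These formulas give $\rho\in[1/2,2]$. They also bound $\psi$. At $T_l$ we use $\mathbb E_\pi[\mathbf 1_B\ell_0]\lesssim b$. At $O_\pm$ and $\bot$, the masses are at least $(1-\gamma)/4$ and $\gamma/2$, and their gradients are bounded. So Assumption 1 holds with a constant independent of $N,B,\eta,\beta$.

**Critics and gradient.** Use the null nuisance functions as critics, except that $\hat d^\rho$ at $O_\pm$ takes its common value under the alternatives. The stated error bounds follow. Finally,
$$J(w')=\beta\bar\chi(w')\Big(\tfrac12\mathcal F_{w'}(\bar t)+\sum_l\lambda_l'\nu_{w'}(T_l)\Big),$$
with the sum absent in the first family. That sum vanishes at $w$. Hence $\Gamma=-\gamma\sigma\beta\Delta\,\mathbf e/2$ in both families. ∎

### C.4 Choice of the Perturbation

Assume $\Psi_m>0$, since otherwise Appendix C.2 suffices. For any small constant $c$, we construct an admissible triple with
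$$\|\eta\|_\pi\lesssim cx,\qquad\|\eta\ell_0\|_\pi\lesssim cy,\qquad\beta\sqrt b\lesssim cz,\qquad\beta\mathbb E_\pi\eta\gtrsim c^2\Psi_m. \tag{12}$$

If $m=0$, take $B=\{g=g_0\}$, $\eta=cx\mathbf 1_B$ and $\beta=cz$. Here $b\ge c_0$ and $\eta\ell_0=0$.

Let $m>0$, and put $B_\delta=\{\ell_0\le\delta\}$. Then $\pi(B_\delta)\asymp\delta^m$ for $\delta\le1$. The choice
$$B=B_\delta,\qquad\eta=c\min\{1,x\delta^{-m/2},y\delta^{-1-m/2}\}\mathbf 1_B,\qquad\beta=c\min\{1,z\delta^{-m/2}\}$$
satisfies the first three bounds in (12), and gives
$$\beta\mathbb E_\pi\eta\asymp c^2\min\{\delta^{m/2},x,y/\delta\}\,\min\{\delta^{m/2},z\}. \tag{13}$$
Let $\delta_*=\min\{1,y/\bar x\}$. The definition of $\bar x$ implies $\delta_*^{m/2}\ge\bar x$. So the first minimum in (13) is at least $\bar x$ at $\delta=\delta_*$.

If $z\le\delta_*^{m/2}$, then $\delta=\delta_*$ gives order at least $c^2\bar xz$, which suffices. Otherwise $\delta_*=y/\bar x<1$, and there are three cases.

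*Case $m<2$.* The choice $\delta=\delta_*$ gives $c^2\bar x^{1-m/2}y^{m/2}$.

*Case $m>2$.* Take $\delta=z^{2/m}>\delta_*$. Then $y/\delta\le\bar x\le\min\{x,\delta^{m/2}\}$, so (13) gives $c^2yz^{1-2/m}$.

*Case $m=2$.* We spread the perturbation over all scales between $\delta_*$ and $z$. Take $B=B_z$ and $\beta=c$, and set
$$\omega=\max\{\ell_0,\delta_*\}^{-2}\mathbf 1_B,\qquad U=\mathbb E_\pi\omega,\qquad\eta=cyU^{-1/2}\omega.$$
Then
$$U=z^{-2}\pi(B_z)+\int_{\delta_*}^z2t^{-3}\pi(B_t)\,dt\asymp\log(e+\bar xz/y).$$
We have $\|\eta\ell_0\|_\pi\le cy$ and $\|\eta\|_\pi\le cy/\delta_*\le cx$. Also $\eta\le cU^{-1/2}\bar x^2/y\lesssim c$, so the triple is admissible. Finally, $\beta\mathbb E_\pi\eta=c^2y\sqrt U$. This proves (12).

### C.5 Conclusion of the Proof

Use the first family of Lemma 6 if $z=\epsilon_{d_q}$, and the second otherwise. For small $c$, (12) puts the errors of the alternatives below $\epsilon$ and those of the null below $\epsilon^\circ$. Lemma 5 gives
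$$\mathcal R_n(\hat G;\epsilon)+\mathcal R_n(\hat G;\epsilon^\circ)\gtrsim\Psi_m.$$
With Appendix C.2, this proves (b).

For (a), scale $\eta$ down if necessary so that $\beta\mathbb E_\pi\eta$ is at most a small multiple of $y$. Then the null also has errors below $\epsilon$, and Lemma 5 gives $\mathcal R_n(\hat G;\epsilon)\gtrsim\min\{y,\Psi_m\}$. Combine this with Appendix C.2 and the inequality $\min\{y,\mathcal E_m\}\le y\epsilon_q+\min\{y,\Psi_m\}$. ∎

## D. Proofs of Corollary 1 and Proposition 1

**Proof of Corollary 1.** By Theorem 2(a), a pattern admits a consistent estimator exactly when $\min\{y,\mathcal E_m\}=0$. This gives the eleven listed patterns. If $m>0$, then $\mathcal E_m$ vanishes on all of them, and Theorem 1 applies.

Let $m=0$. An estimator that is consistent on some pattern with $y=1$ is consistent at $\epsilon^\circ$, by monotonicity of the risk. By Theorem 2(b), it can then cover only the eight patterns with $\mathcal E_0=0$. Every other estimator covers only patterns with $y=0$. These two sets are attained by $\hat G_{\rm tri}$ and by the mean of $\hat d^\rho r$, and neither contains the other. ∎

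**Proof of Proposition 1.** Let $\iota$ be the known density of $\pi(\cdot|s)$ with respect to $D(\cdot|s)$. Then $\rho=\bar\rho(s)\iota$, with $\bar\rho\in[1/C,C]$ and $\iota\in[C^{-2},C^2]$. By (2) and $\mathbb E_\pi[g\mid s]=0$,
$$\mathbb E_D[g^\top d^\rho\mid s]=\bar\rho(s)\,\mathbb E_\pi[|g|^2\mid s].$$
In Step I, instead let $\tilde\rho$ be the projection of $\iota\,\mathbb E_D[g^\top\hat d^\rho\mid s]/\mathbb E_\pi[|g|^2\mid s]$ onto $[1/C,C]$. Cauchy–Schwarz gives $\|\tilde\rho-\rho\|\lesssim y$. As in Appendix B, Lemmas 1 and 3 with $\theta\in\{0,\infty\}$ give risk
$$\lesssim n^{-1/2}+y\epsilon_q+\min\{x,y\}z,$$
which has the stated order.

For the lower bound, all instances in Appendix C.2 have $D(\cdot|s)=\pi$. The proof of Lemma 6 used $B\subseteq\{\ell_0\le1\}$ only through $\mathbb E_\pi[\mathbf 1_B\ell_0]\lesssim b$ and $\mathbb E_\pi[\eta\ell_0]\lesssim\mathbb E_\pi\eta$. Both remain true when $g_0=0$, $B$ is the whole action space, and $\eta$ is constant. In that case $D(\cdot|s)=\pi$ in every instance. Taking $\eta=c\min\{x,y\}$ and $\beta=cz$ gives the remaining term. ∎

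## E. Proof of Theorem 3

Write $G_t=\hat G_{\rm tri}(w_t)$. Smoothness gives
$$J(w_{t+1})\ge J(w_t)+\frac{|\nabla J(w_t)|^2-|G_t-\nabla J(w_t)|^2}{2L_J}.$$
Sum over $t$, use $|J|\le1$, and apply Theorem 1 conditionally on the past. This yields
$$\mathbb E|\nabla J(w_{\hat T})|^2\le\frac{4L_J}T+K^2\,\mathbb E\big(n^{-1/2}+\mathcal E_m(\epsilon_{\hat T})\big)^2,$$
which implies the first claim.

For the second claim, the performance difference identity (Kakade and Langford, 2002) states that $J(\pi^*)-J(w)=\mathbb E_{\nu_{\pi^*}}[A_w]$, where $A_w$ is the advantage function. Therefore
$$J(\pi^*)-J(w)\le\epsilon_{compat}+\mathbb E_{\nu_{\pi^*}}|g^\top\mathsf F^{-1}\nabla J(w)|\le\epsilon_{compat}+\frac C{\lambda_F}|\nabla J(w)|.$$
Taking expectations at $w=w_{\hat T}$ completes the proof. ∎
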